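# Identifying Mixtures of Univariate Hawkes Processes from One Path per Subject, with Application to Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a population in which each subject has its own linear Hawkes process and is recorded once, from an empty history, on a fixed window $[0,T]$. For univariate processes with constant baselines in a compact subset of $(0,\infty)$ and continuous, uniformly bounded kernels, we prove that the law of the record determines the joint law of the baseline and of the kernel on $[0,T]$. The mixing law is otherwise arbitrary, and so is $T>0$. The statement is false for bivariate processes. For $K$ univariate classes with separated kernels in a compact set and weights bounded below, we show that the inversion is Lipschitz. If these kernels are $s$-Hölder, $n$ unlabelled and $O(\log n)$ labelled paths give an excess risk of order $n^{-s/(2s+1)}$. For a small enough separation constant, this is the minimax rate even when all paths are labelled, and the order $\log n$ is necessary. For Hölder kernels with no condition on separation or weights, polynomially many unlabelled paths reduce the minimax excess risk with $\ell$ labels to order $\ell^{-1/2}$. The constants and the degree of this polynomial are not explicit.

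## 1 Introduction

Event sequences are often cheap to record and expensive to label. A laboratory may hold one short spike train from each of many subjects, and a diagnosis for only a few of them. No single record is long enough to estimate the dynamics of its subject. This paper asks what the unlabelled records reveal about the population, and how many labels are still needed to classify a new subject optimally.

The standard model for self-exciting events is that of Hawkes (1971). When all the data share one triggering kernel, its nonparametric estimation is well developed; see Reynaud-Bouret & Schbath (2010), Hansen et al. (2015) and Donnet et al. (2020).

Our starting point is Denis et al. (2022), who study classification for a mixture of $K$ Hawkes processes on a fixed window. From $n$ labelled paths they obtain an excess risk of order $(\log n/n)^{1/2}$ for kernel families with parametric entropy. Denis et al. (2024) treat sparse multivariate processes. In both works every training path is labelled.

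Much less is known without labels. Xu & Zha (2017) cluster event sequences with finite mixtures of multivariate Hawkes processes. Their identifiability theorem is local, concerns kernels in a finite-dimensional span, and lets the observation time go to infinity. General nonparametric results require several conditionally independent observations per subject (Allman et al., 2009; Vandermeulen & Scott, 2019), which a path shorter than its memory does not supply. Moreover, self-excitation can be confounded with random rates: Petrillo (2026) shows that a stationary Hawkes process with an exponential kernel is exactly a Cox process. We know of no earlier global identifiability theorem for Hawkes mixtures on a fixed window.

We work with univariate processes started empty, with constant baselines in a compact subset of $(0,\infty)$ and continuous, uniformly bounded kernels. Section 2 shows that every mixing law on this infinite-dimensional set is identifiable (Theorem 2.1), and that this fails in dimension two (Proposition 2.2). Section 3 considers finitely many separated classes, with kernels in a compact set and weights bounded below. There the total variation distance between unlabelled laws is equivalent to a distance between parameters (Theorem 3.3). Section 4 deduces upper and lower bounds on the excess risk, with and without separation. For separated classes, labels serve only to name the components, as in Castelli & Cover (1995), who assume identifiability and an infinite unlabelled sample. Section 5 lists open questions. All proofs follow the references.

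## 2 General framework

The model is described in Section 2.1, and the identifiability results are stated in Section 2.2.

### 2.1 Statistical setting

Fix $T,A>0$ and $0<\mu_0\le\mu_1$. Let $\mathcal H_A$ be the set of continuous functions $h:[0,T]\to[0,A]$. We equip $\Theta=[\mu_0,\mu_1]\times\mathcal H_A$ with the metric
$$d_\infty(\theta,\theta')=|\mu-\mu'|+\|h-h'\|_\infty .$$

**Conditional intensity** For $\theta=(\mu,h)\in\Theta$, the process $N$ starts empty at time $0$ and has intensity
$$\lambda_\theta(t)=\mu+\sum_{T_i<t}h(t-T_i).$$
No stability condition is needed on a finite window. The sequence $\mathcal T$ of jump times takes values in the disjoint union $\mathcal X$ of the sets $\mathcal X_m=\{0\le t_1\le\dots\le t_m\le T\}$, $m\ge0$. We put Lebesgue measure on each $\mathcal X_m$ and unit mass on $\mathcal X_0$, and write $\|\cdot\|_1$ for the norm of $L^1(\mathcal X)$. With $H(t)=\int_0^th$, the density of $\mathcal T$ is (Daley & Vere-Jones, 2003, Chapter 7)
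$$J_\theta(x)=\prod_{i=1}^m\Big(\mu+\sum_{j<i}h(t_i-t_j)\Big)\exp\Big(-\mu T-\sum_{i=1}^mH(T-t_i)\Big).\tag{1}$$
This function is positive and continuous on each $\mathcal X_m$, including at configurations with repeated points.

**Mixtures** Each subject draws $\theta$ from a Borel probability $Q$ on $\Theta$ and then produces one path. The path has density $f_Q=\int J_\theta\,Q(d\theta)$.

A model with $K\ge2$ classes is a tuple $\xi=(p_k,\mu_k,h_k)_{k\le K}$. The label $Y$ equals $k$ with probability $p_k$, and the path then has parameter $\theta_k=(\mu_k,h_k)$. We write $Q_\xi=\sum_kp_k\delta_{\theta_k}$ and $f_\xi=f_{Q_\xi}$. The baselines may be equal, as in Denis et al. (2022), but need not be.

**Objective** Under an unknown $\xi^*$, we observe $n$ unlabelled paths $\mathcal T^i$ and $\ell$ labelled pairs $(\widetilde{\mathcal T}^i,Y^i)$, all independent. We seek a classifier $g$ with small excess risk
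$$\mathcal E(g)=\mathbb P(g(\mathcal T)\ne Y)-\mathbb P(g^*(\mathcal T)\ne Y),$$
where $g^*\in\operatorname{argmax}_kp_k^*J_{\theta_k^*}$ is the Bayes rule.

### 2.2 Identifiability and the Bayes rule

**Theorem 2.1.** *Let $T>0$, and let $Q,Q'$ be Borel probabilities on $\Theta$. If $f_Q=f_{Q'}$ almost everywhere, then $Q=Q'$.*

Thus the unlabelled law determines the conditional law of $\theta$ given a path. For finitely many classes with distinct parameters and positive weights, it determines their number and the Bayes rule, up to the names of the classes.

Identifiability of all mixtures is much stronger than identifiability of finite ones. Gaussian laws with free mean and variance have the second property but not the first (Teicher, 1960, 1963). For Hawkes processes, the first property depends on the dimension.

**Proposition 2.2.** *Fix $\mu,A,T>0$, and consider bivariate processes started empty, with intensities*
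$$\lambda_i(t)=\mu+\sum_{j=1}^2\int_{[0,t)}h_{ij}(t-u)\,dN_j(u),\qquad i=1,2.$$
*There are two mutually singular laws for $(h_{ij})\in\mathcal H_A^4$ which give the same law of the path on $[0,T]$.*

Taking $A$ small makes all these processes subcritical. The example comes from a differential identity satisfied by the model; see Le et al. (2026) for obstructions of this general kind.

The proof of Theorem 2.1 uses paths that begin with $m$ simultaneous events. After such a burst, the path divided by $m$ is nearly deterministic and reveals the kernel. However, the burst also reweights the population exponentially in favour of large $h(0)$, so a law of large numbers is not enough. Lemma A.4 gives an exponentially accurate substitute. It lets us shrink the support of $Q-Q'$, in the spirit of Holmgren's uniqueness theorem. Densities at coalescing points are also used by Petrillo (2026), for a different question.

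## 3 Plug-in type classifier

We now make the inversion quantitative for $K$ classes.

### 3.1 Assumptions

**Assumption 3.1.** *The baselines lie in $[\mu_0,\mu_1]$, and the kernels lie in a set $\mathcal H\subset\mathcal H_A$ which is compact for $\|\cdot\|_\infty$.*

**Assumption 3.2.** *For given $p_0,\Delta>0$, we have $p_k\ge p_0$ and $\|h_k-h_l\|_\infty\ge\Delta$ for all $k\ne l$.*

Let $\Xi_0$ be the set of models satisfying Assumption 3.1, and let $\Xi$ be the set satisfying both assumptions. Both sets are compact. The constant $\Delta$ may be small, so the class distributions may overlap heavily.

Our main example is $\mathcal H(s,A)$, $s>0$, the set of nonnegative functions on $[0,T]$ with $s$-Hölder norm at most $A$. This norm is the sum of the sup norms of the derivatives of orders $0,\dots,\lceil s\rceil-1$ and of the Hölder seminorm of the last one.

### 3.2 Definitions

The plug-in classifier of a model $\xi$ is $g_\xi=\operatorname{argmax}_kp_kJ_{\theta_k}$. Ties always go to the smallest index. For a permutation $\sigma$, let $\xi^\sigma=(p_{\sigma(k)},\theta_{\sigma(k)})_k$. Put
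$$\|h\|_*=\int_0^T(T-u)|h(u)|\,du,\qquad \|\xi\|_V=\sum_k\big(|p_k|+|\mu_k|+\|h_k\|_*\big),$$
and $D(\xi,\xi')=\min_\sigma\|\xi^\sigma-\xi'\|_V$. The weight $T-u$ is the room available in the window for two events at lag $u$. We write $W$ for the Wasserstein distance of order one on $(\Theta,d_\infty)$.

### 3.3 Properties

**Theorem 3.3.** *There is a constant $C$, depending only on $\Xi$, such that for all $\xi,\xi'\in\Xi$,*
$$C^{-1}D(\xi,\xi')\le\|f_\xi-f_{\xi'}\|_1\le C\,D(\xi,\xi').$$

For finite-dimensional parameters, such inequalities follow from linear independence of derivatives and compactness of the unit sphere (Chen, 1995; Ho & Nguyen, 2016). De Castro et al. (2016) prove an infinite-dimensional one for hidden Markov models, under a generic condition, from the product structure of three observations. Neither tool is available here. We recover compactness by showing that kernel perturbations solve an integral equation of the second kind.

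**Corollary 3.4.** *For $\xi,\xi^*\in\Xi$, we have $\min_\sigma\mathcal E(g_{\xi^\sigma})\le C\|f_\xi-f_{\xi^*}\|_1$.*

When classes may merge or vanish, a Hölder inequality remains.

**Proposition 3.5.** *Let $\mathcal H=\mathcal H(s,A)$. There are $C>0$ and $\kappa\in(0,1]$, depending only on $\Xi_0$, such that for all $\xi,\xi'\in\Xi_0$,*
$$W(Q_\xi,Q_{\xi'})\le C\|f_\xi-f_{\xi'}\|_1^\kappa .$$

## 4 Classification procedure

The procedure is defined in Section 4.1 and analysed in Section 4.2.

### 4.1 Estimation strategy

The model set, $\Xi$ or $\Xi_0$, is assumed known. Let $\varepsilon\in(0,1]$. A finite subset $\mathcal S$ of the model set is an *$\varepsilon$-net* if every model $\xi$ has some $\xi'\in\mathcal S$ with
$$\sum_kp_k\log(p_k/p_k')\le\varepsilon^2,\qquad \max_kd_\infty(\theta_k,\theta_k')\le\varepsilon .$$
We take a net of minimal size and fit the mixture to the unlabelled paths:
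$$\widehat\xi\in\operatorname*{argmax}_{\xi\in\mathcal S}\sum_{i=1}^n\log f_\xi(\mathcal T^i).$$

**Resulting estimator** When the model set is $\Xi$, the labels are used only to choose a permutation. With $\widehat\pi_k=\widehat p_kJ_{\widehat\theta_k}/f_{\widehat\xi}$, set
$$\widehat\sigma\in\operatorname*{argmax}_\sigma\sum_{i=1}^\ell\widehat\pi_{\sigma(Y^i)}(\widetilde{\mathcal T}^i),\qquad \widehat g=g_{\widehat\xi^{\,\widehat\sigma}}.$$

### 4.2 Rates of convergence

Let $\mathcal C_\varepsilon$ be the number of sup-norm balls of radius $\varepsilon$ needed to cover $\mathcal H$, and put
$$r_n=\varepsilon+\Big(\frac{\log\mathcal C_{\varepsilon/4}+\log(2/\varepsilon)}n\Big)^{1/2}.$$

**Theorem 4.1.** *There are $c,C>0$, depending only on $\Xi$, such that for all $\xi^*\in\Xi$ and $n,\ell\ge1$,*
$$\mathbb E\,D(\widehat\xi,\xi^*)\le Cr_n,\qquad \mathbb E\,\mathcal E(\widehat g)\le C\big(r_n+e^{-c\ell}\big).$$
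*If $\mathcal H=\mathcal H(s,A)$ and $\varepsilon=n^{-s/(2s+1)}$, then $r_n\le Cn^{-s/(2s+1)}$.*

For families with parametric entropy, $\varepsilon=n^{-1/2}$ gives $r_n=O((\log n/n)^{1/2})$. Under Assumptions 3.1 and 3.2, the rate of Denis et al. (2022) therefore needs only $O(\log n)$ labels. For Hölder kernels, neither term of the bound can be removed.

**Theorem 4.2.** *Let $\mathcal H=\mathcal H(s,A)$, $p_0\le1/K$ and $\Delta\le\Delta_0$, where $\Delta_0>0$ depends only on $K,T,s,A$. There are $c,C>0$ such that, for all $n\ge0$ and $\ell\ge1$, every classifier $\check g$ built from the data satisfies*
$$\sup_{\xi^*\in\Xi}\mathbb E\,\mathcal E(\check g)\ge c\big((n+\ell)^{-s/(2s+1)}+e^{-C\ell}\big).$$
*This remains true if the baseline is common to the classes and known.*

In this setting, labelling every path does not improve the minimax rate $n^{-s/(2s+1)}$, and the number of labels needed to attain it has exact order $\log n$.

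**Alternative strategy** Without Assumption 3.2, the fitted components need not correspond to classes. We then compute $\widehat\xi$ on a net of $\Xi_0$. Let $\widetilde g$ minimize the number of errors on the labelled sample among the rules
$$g^\gamma=\operatorname*{argmax}_k\sum_l\gamma_{kl}J_{\widehat\theta_l},\qquad\gamma\in\mathbb R^{K\times K}.$$

**Theorem 4.3.** *Let $\mathcal H=\mathcal H(s,A)$ and $\varepsilon=n^{-s/(2s+1)}$, and let $\kappa$ be as in Proposition 3.5. There are $c,C>0$ such that for all $n,\ell\ge1$,*
$$c\,\ell^{-1/2}\le\inf_{\check g}\sup_{\xi^*\in\Xi_0}\mathbb E\,\mathcal E(\check g)\le\sup_{\xi^*\in\Xi_0}\mathbb E\,\mathcal E(\widetilde g)\le C\big(\ell^{-1/2}+n^{-\kappa s/(2s+1)}\big).$$

Once $n$ exceeds a fixed power of $\ell$, the minimax rate is thus $\ell^{-1/2}$, however small $s$ is. With no unlabelled data it is at least of order $\ell^{-s/(2s+1)}$, by Theorem 4.2.

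### 4.3 Comments

**Heterogeneous populations** The distribution of kernels can be estimated even when there are no classes.

**Proposition 4.4.** *Let $\mathcal H\subset\mathcal H_A$ be compact. There are estimators $\widehat Q_n$, based on $n$ unlabelled paths, such that $\sup_Q\mathbb E\,W(\widehat Q_n,Q)\to0$. The supremum is over all probabilities on $[\mu_0,\mu_1]\times\mathcal H$.*

**Constants and computation** The constant in Theorem 3.3 and the exponent $\kappa$ come from non-constructive arguments. The estimator searches a net exhaustively, and we make no claim about its running time.

## 5 Discussion

Within the univariate model of Section 2, one short record per subject identifies the population. Three questions remain open. The first is the sharp dependence of the rates on $\Delta$ and $K$, including the best exponent $\kappa$. The second is whether an efficient algorithm attains them. The third concerns multivariate processes. Proposition 2.2 rules out arbitrary mixing laws there, but its example is not a finite mixture, so Theorem 3.3 may still extend.

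## References

Allman, E. S., Matias, C., and Rhodes, J. A. Identifiability of parameters in latent structure models with many observed variables. Annals of Statistics, 37, 2009.

Barron, A. R. and Cover, T. M. Minimum complexity density estimation. IEEE Transactions on Information Theory, 37, 1991.

Belkin, M. and Sinha, K. Polynomial learning of distribution families. In FOCS, 2010.

Bochnak, J., Coste, M., and Roy, M.-F. Real Algebraic Geometry. Springer, 1998.

Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics, 9, 2005.

Castelli, V. and Cover, T. M. On the exponential value of labeled samples. Pattern Recognition Letters, 16, 1995.

Chen, J. Optimal rate of convergence for finite mixture models. Annals of Statistics, 23, 1995.

Daley, D. J. and Vere-Jones, D. An Introduction to the Theory of Point Processes, Volume I. Springer, 2003.

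De Castro, Y., Gassiat, É., and Lacour, C. Minimax adaptive estimation of nonparametric hidden Markov models. Journal of Machine Learning Research, 17, 2016.

Denis, C., Dion-Blanc, C., and Sansonnet, L. Multiclass classification for Hawkes processes. In UAI, 2022. Preprint of February 2021.

Denis, C., Dion-Blanc, C., Lacoste, R. E., and Sansonnet, L. ERM-Lasso classification algorithm for multivariate Hawkes processes paths. arXiv:2407.11455, 2024.

Donnet, S., Rivoirard, V., and Rousseau, J. Nonparametric Bayesian estimation for multivariate Hawkes processes. Annals of Statistics, 48, 2020.

Hansen, N. R., Reynaud-Bouret, P., and Rivoirard, V. Lasso and probabilistic inequalities for multivariate point processes. Bernoulli, 21, 2015.

Hawkes, A. G. Spectra of some self-exciting and mutually exciting point processes. Biometrika, 58, 1971.

Hawkes, A. G. and Oakes, D. A cluster process representation of a self-exciting process. Journal of Applied Probability, 11, 1974.

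Ho, N. and Nguyen, X. On strong identifiability and convergence rates of parameter estimation in finite mixtures. Electronic Journal of Statistics, 10, 2016.

Kolmogorov, A. N. and Tikhomirov, V. M. ε-entropy and ε-capacity of sets in function spaces. Uspekhi Matematicheskikh Nauk, 14, 1959.

Le, D., Bariletto, N., Rinaldo, A., and Ho, N. Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597, 2026.

Petrillo, G. When is a Hawkes process a Cox process? arXiv:2612.26908, 2026.

Reynaud-Bouret, P. and Schbath, S. Adaptive estimation for Hawkes processes; application to genome analysis. Annals of Statistics, 38, 2010.

Teicher, H. On the mixture of distributions. Annals of Mathematical Statistics, 31, 1960.

Teicher, H. Identifiability of finite mixtures. Annals of Mathematical Statistics, 34, 1963.

Tsybakov, A. B. Introduction to Nonparametric Estimation. Springer, 2009.

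Vandermeulen, R. A. and Scott, C. D. An operator theoretic approach to nonparametric mixture models. Annals of Statistics, 47, 2019.

Xu, H. and Zha, H. A Dirichlet mixture model of Hawkes processes for event sequence clustering. In NeurIPS, 2017.

# Proofs

Section A contains four lemmas, and Section B proves the results in the order in which they were stated. The positive constants $c,C$ may vary between occurrences and never depend on $n$, $\ell$ or $\varepsilon$. When a model is fixed, $J_k$ stands for $J_{\theta_k}$. Unions of configurations keep multiplicities.

## A Technical results

The derivative of $\log J_\theta$ in a direction $(\dot\mu,\dot h)$ is
$$S_\theta[\dot\mu,\dot h](x)=\sum_i\frac{\dot\mu+\sum_{j<i}\dot h(t_i-t_j)}{\mu+\sum_{j<i}h(t_i-t_j)}-\dot\mu T-\sum_i\dot H(T-t_i),\qquad \dot H(t)=\int_0^t\dot h.\tag{2}$$
By Fubini's theorem,
$$\int_{[0,T]^2}|\dot h(|t-t'|)|\,dt\,dt'=2\|\dot h\|_*,\qquad\int_0^T|\dot H|\le\|\dot h\|_*.\tag{3}$$

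**Lemma A.1.** *For $\theta,\theta'\in\Theta$,*
$$\|J_\theta-J_{\theta'}\|_1\le C\big(|\mu-\mu'|+\|h-h'\|_*\big),\qquad \mathrm{KL}(J_\theta,J_{\theta'})\le C\Big(|\mu-\mu'|^2+\int_0^T(h-h')^2\Big).$$
*Moreover, if $g=\operatorname{argmax}_k\varphi_k$ with $\varphi_k\in L^1(\mathcal X)$, then $\mathcal E(g)\le\sum_k\|\varphi_k-p_k^*J_{\theta_k^*}\|_1$.*

*Proof.* The process is dominated by the birth process with rate $\mu_1+AN_{t-}$. Hence $\mathbb E_\theta\lambda_\theta(t)\le C$ and $\mathbb E_\theta N_T^2\le C$ uniformly on $\Theta$.

Let $(\dot\mu,\dot h)=\theta-\theta'$ and $\dot\lambda=\lambda_\theta-\lambda_{\theta'}$. For $\vartheta$ on the segment joining $\theta$ to $\theta'$, the score (2) equals $\int(\dot\lambda/\lambda_\vartheta)\,dN-\int\dot\lambda\,dt$. Its mean absolute value under $\vartheta$ is at most
$$2\mathbb E_\vartheta\int_0^T|\dot\lambda|\,dt\le C(|\dot\mu|+\|\dot h\|_*).$$
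Integrating along the segment gives the first bound.

The divergence equals $\mathbb E_\theta\int\{\lambda_\theta\log(\lambda_\theta/\lambda_{\theta'})-\dot\lambda\}\,dt$, which is at most $\mu_0^{-1}\mathbb E_\theta\int\dot\lambda^2dt$. The second bound follows from $\int\dot\lambda^2\le2T\dot\mu^2+2N_T^2\int\dot h^2$.

Finally,
$$\mathcal E(g)=\int\big(\max_kp_k^*J_{\theta_k^*}-p_g^*J_{\theta_g^*}\big).\tag{4}$$
Where $g^*=k$ and $g=l\ne k$, we have $\varphi_l\ge\varphi_k$. There the integrand is at most $|\varphi_k-p_k^*J_{\theta_k^*}|+|\varphi_l-p_l^*J_{\theta_l^*}|$. □

The next lemma is a standard form of the resolvability bound of Barron & Cover (1991).

**Lemma A.2.** *Let $\widehat f$ maximize the likelihood of $n$ independent observations from a positive density $f$ over a finite set $\mathcal S$ of positive densities. Then*
$$\mathbb E\|\widehat f-f\|_1^2\le4\min_{f'\in\mathcal S}\mathrm{KL}(f,f')+\frac{8\log|\mathcal S|}n.$$

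*Proof.* Let $\rho(f')=\int\sqrt{ff'}$ and $Z(f')=\rho(f')^{-n}\prod_i\sqrt{f'/f}(\mathcal T^i)$. Each $Z(f')$ has mean one, so $\mathbb E\log Z(\widehat f)\le\log|\mathcal S|$ by Jensen's inequality. Since $\widehat f$ maximizes the likelihood, for every $f'\in\mathcal S$,
$$-n\,\mathbb E\log\rho(\widehat f)\le\log|\mathcal S|+\tfrac n2\mathrm{KL}(f,f').$$
Conclude with $\|f-f'\|_1^2\le4(1-\rho(f')^2)\le-8\log\rho(f')$. □

We next adapt the tail-ordering method of Teicher (1963). Put
$$w_r(\lambda,a)=\prod_{j=0}^{r-1}(\lambda+ja),\qquad\Lambda_\theta(x)=\mu+\sum_ih(T-t_i).$$
Let $x^{(r)}$ be $x$ followed by $r$ points at time $T$. By (1),
$$J_\theta(x^{(r)})=J_\theta(x)\,w_r\big(\Lambda_\theta(x),h(0)\big).\tag{5}$$

**Lemma A.3.** *(i) Let $\lambda,\lambda'>0$ and $a,a'\in[0,A]$, with $(a',\lambda')<(a,\lambda)$ in lexicographic order. Then $w_r(\lambda',a')/w_r(\lambda,a)\to0$. The ratio is $O(r^{-3})$ if $a'<a$ or $\lambda-\lambda'\ge3A$.*

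*(ii) Let $(\theta_k)_{k\in I}$ be a finite nonempty family with distinct kernels. There are $k\in I$ and a configuration $x_0$ in $(0,T)$ with the following property. If $x$ is $x_0$, or $x_0$ with one point of $[0,T]$ added, then $J_l(x^{(r)})/J_k(x^{(r)})=O(r^{-3})$ for all $l\in I\setminus\{k\}$.*

*Proof.* (i) If $a'<a$, the ratio decays geometrically. If $a'=a$, it is at most $\exp\{-\sum_{j<r}(\lambda-\lambda')/(\lambda+jA)\}$, which is $O(r^{-(\lambda-\lambda')/A})$.

(ii) Choose finitely many $u_i\in(0,T)$ such that the vectors $(h_k(u_i))_i$ are distinct. Avoiding finitely many hyperplanes, choose positive integers $n_i$ such that the sums $\sum_in_ih_k(u_i)$ are distinct. Let $x_0$ have $Rn_i$ points at $T-u_i$. For a large integer $R$, the numbers $\Lambda_{\theta_k}(x_0)$ are at least $4A$ apart. Adding one point changes each difference by at most $A$. Take $k$ maximizing $(h_k(0),\Lambda_{\theta_k}(x_0))$ lexicographically, and apply (5) and (i). □

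The last lemma is the core of Theorem 2.1. For $h\in\mathcal H_A$, let $\psi=\sum_{j\ge1}h^{*j}$ on $[0,T]$. This function is continuous, with $\psi(0)=h(0)$ and $0\le\psi\le\bar\psi:=Ae^{AT}$. Since $h=\sum_{j\ge1}(-1)^{j-1}\psi^{*j}$, the map $h\mapsto\psi$ is a homeomorphism onto its image.

A *monomial of degree $r\ge0$* is a function $F(h)=\psi(u_1)\cdots\psi(u_r)$. Monomials are bounded, are closed under products, and generate the Borel sets of $\mathcal H_A$. A finite measure which annihilates all of them is therefore zero.

Set $\beta=\bar\psi+2$ and $\alpha=2(e\beta+1)$. For a finite complex measure $\nu$ on $\mathcal H_A$, define
$$[\nu]=\sup_{r\ge0}\ \sup_{F\text{ of degree }r}\alpha^{-r}\Big|\int F\,d\nu\Big|\ \le\ |\nu|(\mathcal H_A).$$
For a bounded measurable $U:\mathcal H_A\to\mathbb C$, let $\mathsf N(U)\in[0,\infty]$ be the least $b\ge\sup|U|$ such that $[U\nu]\le b[\nu]$ for all $\nu$. Then $\mathsf N$ is homogeneous, subadditive and submultiplicative, with $\mathsf N(1)=1$ and $\mathsf N(\psi(u))\le\alpha$. Upper bounds on $\mathsf N$ pass to bounded pointwise limits, by dominated convergence. They can be integrated over a parameter, by Fubini's theorem.

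Let $P_h^{\mu,m}$ be the law on $[0,T]$ of the Hawkes process with kernel $h$ and baseline $t\mapsto\mu+mh(t)$.

**Lemma A.4.** *There are $\delta>0$ and $m_0$, depending only on $A,T,\mu_1$, with the following property. Let $m\ge m_0$ and $\mu\in[\mu_0,\mu_1]$. If a signed measure $\nu$ satisfies $|\nu|(\mathcal H_A)\le1$ and $\int P_h^{\mu,m}\,\nu(dh)=0$, then $[\nu]\le e^{-\delta m/2}$.*

The exponent $\delta$ is the same for monomials of all degrees, and this is what Theorem 2.1 requires.

*Proof.* **Step 1: a fixed point equation.** For a continuous $\phi:[0,T]\to\mathbb C$, write $|\phi|_1=\int_0^T|\phi|$ and consider
$$y(t)=\int_t^T\psi(u-t)\big\{\phi(u)e^{y(u)}+e^{y(u)}-1-y(u)\big\}\,du.\tag{6}$$
Here each $y(t)$ is a function of $h$. Put $\eta=2e\alpha|\phi|_1$. Choose $\delta_0>0$ so that $|\phi|_1<\delta_0$ implies $\eta\le1$ and $\alpha(e|\phi|_1+2T\eta)\le1/2$.

If $\sup_t\mathsf N(y(t))\le\eta$, the right side of (6) has $\mathsf N$ at most $\alpha(e|\phi|_1+T\eta^2)\le\eta$. On such functions, the right side is a contraction of ratio $1/2$ for the supremum over $(t,h)$. The iterates started at $0$ thus converge uniformly to a solution $y_\phi$ with $\sup_t\mathsf N(y_\phi(t))\le\eta$. Like the iterates, $y_\phi$ is holomorphic in $\phi$ on every finite-dimensional section of $\{|\phi|_1<\delta_0\}$.

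Define
$$V_\phi=\int_0^T\big\{(1+\phi)e^{y_\phi}-1\big\},\qquad\Phi_\phi=\exp\{m\,y_\phi(0)+\mu V_\phi\}.$$
We have $\mathsf N(e^{y_\phi(t)}-1)\le2\eta$ and $\mathsf N(e^{y_\phi(t)}-1-y_\phi(t))\le\eta^2$. Hence, for some $C_0=C_0(A,T)$,
$$\mathsf N\Big(y_\phi(0)-\int_0^T\psi\phi\Big)\le C_0|\phi|_1^2,\qquad\mathsf N(V_\phi)\le C_0|\phi|_1.\tag{7}$$

**Step 2: $\int\Phi_\phi\,d\nu=0$ whenever $|\phi|_1<\delta_0$.** Suppose first that $-1\le\phi\le0$. We use the cluster representation of Hawkes & Oakes (1974). Let $1+v(t)$ be the mean of $\prod(1+\phi(t_i))$ over an ancestor at $t$ and its descendants in $[0,T]$. Conditioning on the children gives
$$1+v=(1+\phi)e^y,\qquad y(t)=\int_t^Th(u-t)v(u)\,du.$$
Substitute $v=y+(\phi e^y+e^y-1-y)$ in the second equation and solve its linear part. This gives (6). Bounded solutions of (6) are unique by Gronwall's lemma, so $y=y_\phi$.

Under $P_h^{\mu,m}$, the mean of $\prod_i(1+\phi(T_i))$ is $\exp\int_0^T(\mu+mh)v=\Phi_\phi$. This proves the claim for such $\phi$. A general $\phi$ is a complex combination $\sum_{j\le4}z_j\phi_j$ of continuous functions $\phi_j\le0$. The integral is holomorphic in $z$ on the convex open set where $|\sum_jz_j\phi_j|_1<\delta_0$. It vanishes for all small positive $z_j$, hence everywhere on that set.

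**Step 3: a maximum principle.** Take
$$\delta=\min\Big(\frac{\delta_0}3,\frac1{8C_0}\Big),\qquad m_0=\max\Big(4\mu_1C_0,\frac2{\beta\delta}\Big).$$
For $|\phi|_1\le\delta$, (7) gives $|\Phi_\phi|\le e^{m(\beta-1)|\phi|_1}$. Therefore
$$M(\phi):=e^{-\beta m|\phi|_1}[\Phi_\phi\nu]\le e^{-m|\phi|_1}.\tag{8}$$
Let $M^*\le1$ be the supremum of $M(\phi)$ over $|\phi|_1\le\delta$.

Suppose that $|\phi|_1<\delta/2$, and let $\chi$ be continuous with $|\chi|_1\le1$. Cauchy's formula on $|z|=\delta$, together with (7), gives
$$\partial_z\Phi_{\phi+z\chi}\big|_{z=0}=m\Big(\int_0^T\psi\chi+U\Big)\Phi_\phi,\qquad\mathsf N(U)\le4C_0\delta+\frac{2\mu C_0}m\le1.$$
For a monomial $F$ of degree $r$, it follows that
$$\int\Big(\int_0^T\psi\chi\Big)F\Phi_\phi\,d\nu=\frac1m\,\partial_z\!\int F\Phi_{\phi+z\chi}\,d\nu\,\Big|_{z=0}-\int UF\Phi_\phi\,d\nu.$$
Bound the first term by Cauchy's inequality on the circle $|z|=1/(\beta m)\le\delta/2$. Bound the second using $\mathsf N(U)\le1$. The modulus of the right side is then at most
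$$(e\beta+1)\,\alpha^rM^*e^{\beta m|\phi|_1}=\tfrac12\alpha^{r+1}M^*e^{\beta m|\phi|_1}.$$
Let $\chi$ tend to a Dirac mass at $u$. We obtain the same bound for $|\int\psi(u)F\Phi_\phi\,d\nu|$, that is, for every monomial of degree $r+1$. The monomial of degree zero contributes nothing, by Step 2. Thus $M(\phi)\le M^*/2$.

For $\delta/2\le|\phi|_1\le\delta$, (8) gives $M(\phi)\le e^{-\delta m/2}$. Hence $M^*\le\max(M^*/2,e^{-\delta m/2})$, and $[\nu]=M(0)\le M^*\le e^{-\delta m/2}$. □

## B Proofs of main results

*Proof of Theorem 2.1.* **Step 1: conditioning on the baseline.** Let $J^t_\theta$ be the density (1) for the window $[0,t]$. For $0<t\le T$, the two mixtures agree on $[0,t]$. By continuity,
$$\int J_\theta^t(x)\,(Q-Q')(d\theta)=0$$
for every configuration $x$ in $[0,t]$, with or without repeated points.

Shifting a configuration by $u$ gives $J_\theta^{t+u}(x+u)=e^{-\mu u}J_\theta^t(x)$. For $t<T$, consider the image of $J_\theta^t(x)(Q-Q')(d\theta)$ under $\theta\mapsto\mu$. Its Laplace transform is entire and vanishes on $[0,T-t]$, so this image is zero.

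Taking $x$ empty shows that $\mu$ has the same law under $Q$ and $Q'$. Let $Q_\mu,Q'_\mu$ be the conditional laws of $h$. Using rational $t$ and $x$, and then continuity, we find that for almost every $\mu$ the measure $\nu=(Q_\mu-Q'_\mu)/2$ satisfies
$$\int J_{(\mu,h)}(x)\,\nu(dh)=0\quad\text{for all }x\in\mathcal X.\tag{9}$$
Fix such a $\mu$. It suffices to show that $\nu=0$. Suppose that $\nu\ne0$.

**Step 2: an initial burst.** Write $a=h(0)=\psi(0)$, and let $a^*$ be the essential supremum of $a$ under $|\nu|$. By (1), the density of $m$ points at $0$ followed by $x$ is $w_m(\mu,a)$ times the density of $P_h^{\mu,m}$ at $x$. By (9), Lemma A.4 applies to
$$\nu_m=\frac{w_m(\mu,a)}{w_m(\mu,a^*)}\,\nu,$$
so $[\nu_m]\le e^{-\delta m/2}$ for $m\ge m_0$. If $a^*=0$, then $\nu_m=\nu$ for all $m$, and $\nu=0$. We may thus assume that $a^*>0$. Constants below may depend on $\mu$ and $a^*$.

**Step 3: replacing the weight by a power.** Let
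$$R_m(z)=\frac{(m-1)!\,z^m}{w_m(\mu,z)}=\frac z\mu\prod_{j=1}^{m-1}\frac{jz}{\mu+jz}.$$
On the disc $|z-a^*|\le a^*$ we have $\operatorname{Re}z\ge0$, so $R_m$ is holomorphic and bounded by $2a^*/\mu$. Its Taylor coefficients in the variable $z/a^*-1$ obey the same bound.

Let $\Pi_m$ be its Taylor polynomial of degree $q=\lfloor c_1m\rfloor$, where $c_1\log(1+\alpha/a^*)=\delta/4$. We use three estimates.

- Since $\mathsf N(a/a^*-1)\le1+\alpha/a^*$, we have $\mathsf N(\Pi_m(a))\le C(q+1)e^{\delta m/4}$.
- On $[a^*/2,a^*]$, we have $|R_m-\Pi_m|\le C2^{-q}$.
- On $[0,a^*/2]$, we have $|R_m-\Pi_m|\le C(q+2)$ and $w_m(\mu,a)/w_m(\mu,a^*)\le C(2/3)^m$.

For every monomial $F$ of degree $r$, they give
$$\Big|\int R_m(a)F\,d\nu_m\Big|\le C\alpha^r\big\{(q+1)e^{-\delta m/4}+2^{-q}+(q+2)(2/3)^m\big\}.$$
Now $R_m(a)\nu_m=R_m(a^*)(a/a^*)^m\nu$, and $R_m(a^*)^{1/m}\to1$. Hence there is $b<a^*$, independent of $F$, such that
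$$\limsup_m\Big|\int a^mF\,d\nu\Big|^{1/m}\le b.\tag{10}$$

**Step 4: conclusion.** Let $\tau$ be the image of $F\nu$ under $a$. By (10), its Cauchy transform
$$\int\frac{\tau(da)}{z-a}=\sum_{m\ge0}z^{-m-1}\int a^m\,\tau(da)$$
extends holomorphically from $|z|>a^*$ to $|z|>b$. By the Stieltjes inversion formula, $\tau$ vanishes on $(b,\infty)$. Thus $\mathbf 1_{\{a>b\}}\nu$ annihilates every monomial and is zero. This contradicts the definition of $a^*$. □

*Proof of Proposition 2.2.* Take a nonzero smooth $\chi$ supported in $(7T/4,2T)$. Take a continuous $\rho:[0,T]\to[0,1]$ equal to $0$ on $[0,T/2]$ and to $1$ on $[3T/4,T]$. Then $\chi(u+v)=\rho(u)\rho(v)\chi(u+v)$ on $[0,T]^2$. Expanding $\chi$ in a Fourier series on $[0,2T]$ and using the addition formulas, we obtain
$$\chi(u+v)=\sum_{r\ge1}c_r\,e_{1r}(u)e_{2r}(v),\qquad\sum_rr^4|c_r|<\infty,$$
with continuous functions satisfying $|e_{ir}|\le\rho$.

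Let $Z_{ijr}$ be independent with density $\gamma(z)=\frac34(1-z^2)$ on $[-1,1]$, and put $\zeta=-\gamma'/\gamma$. Then $\zeta(Z)$ is integrable, and $\mathbb E[\zeta(Z)F(Z)]=\mathbb EF'(Z)$ for smooth $F$. Define
$$h_{ij}=\frac A2\rho+\frac A4\sum_rr^{-2}Z_{ijr}e_{ir}\in\mathcal H_A,$$
$$\Omega=\sum_rr^4c_r\big\{\zeta(Z_{11r})\zeta(Z_{22r})-\zeta(Z_{12r})\zeta(Z_{21r})\big\}.$$
The second series converges in $L^1$. The signed measure $\nu(B)=\mathbb E[\Omega\mathbf 1_{\{(h_{ij})\in B\}}]$ has total mass zero. It is nonzero, because $\mathbb E[\Omega\,h_{11}(u)h_{22}(v)]=(A/4)^2\chi(u+v)$.

All these kernels vanish on $[0,T/2]$. Hence the sets $x_1,x_2$ of points of the two types in $[0,T/2]$ have a law which does not depend on the kernels. Given them, the remaining points form a Poisson process. For functions $0\le\phi_i\le1$, the conditional mean of the product of $1-\phi_i(t)$ over the remaining points $(t,i)$ is a constant times
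$$E=\exp\Big(-\sum_{i,j}L_{ij}(h_{ij})\Big),\qquad L_{ij}(e)=\sum_{a\in x_j}\int_{T/2}^T\phi_i(t)e(t-a)\,dt.$$
Integration by parts gives
$$\mathbb E[\Omega E]=(A/4)^2\,\mathbb E[E]\sum_rc_r\big\{L_{11}(e_{1r})L_{22}(e_{2r})-L_{12}(e_{1r})L_{21}(e_{2r})\big\}.$$
Each of the two sums over $r$ equals
$$\sum_{a\in x_1,\,b\in x_2}\iint_{[T/2,T]^2}\phi_1(t)\phi_2(t')\chi(t+t'-a-b)\,dt\,dt'.$$
They cancel, so the mixture of the path laws under $\nu$ is zero. The normalized positive and negative parts of $\nu$ are the required laws. □

*Proof of Theorem 3.3.* The upper bound follows from Lemma A.1. We prove the lower bound by contradiction.

**Step 1: linearization.** Let $V$ be the Banach space of tuples $v=(\dot p_k,\dot\mu_k,\dot h_k)_k$ with $\|v\|_V<\infty$. Put
$$L_\xi v=\sum_kJ_k\big(\dot p_k+p_kS_{\theta_k}[\dot\mu_k,\dot h_k]\big).$$
By (2) and (3), $L_\xi$ is bounded from $V$ to $L^1(\mathcal X_m)$ for each $m$. Its coefficients depend continuously on $\xi$, uniformly on $\mathcal X_m$, when kernels carry the sup norm. So $L_\xi$ is continuous in $\xi$ in operator norm.

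Suppose that $\|f_{\xi^j}-f_{\xi'^j}\|_1<D(\xi^j,\xi'^j)/j$ for two sequences in $\Xi$. Along a subsequence they converge to models with the same density. By Theorem 2.1, after relabelling they have the same limit $\xi\in\Xi$. Let $v^j=(\xi^j-\xi'^j)/\|\xi^j-\xi'^j\|_V$. Since
$$f_{\xi^j}-f_{\xi'^j}=\int_0^1L_{\xi'^j+t(\xi^j-\xi'^j)}(\xi^j-\xi'^j)\,dt,$$
we obtain, with $L=L_\xi$,
$$\|v^j\|_V=1,\qquad\|Lv^j\|_{L^1(\mathcal X_m)}\to0\quad\text{for every }m.\tag{11}$$

**Step 2: isolating one lag.** For $x\in[0,T]^m$, $\tau\in[0,1]$ and $u\in[0,T]$, put $t=\tau(T-u)$ and $X=x\cup\{t,t+u\}$. Define
$$B_k(x,\tau,u)=\frac{J_k(X)}{\mu_k+h_k(u)+\sum_{x_i<t+u}h_k(t+u-x_i)},\qquad\Gamma^M_{kl}(u)=\sum_{m\le M}\iint B_kB_l\,dx\,d\tau.$$
The Gram matrices $\Gamma^M(u)$ increase with $M$. They are continuous in $u$, by dominated convergence.

We claim that for each $u$, some $\Gamma^M(u)$ is positive definite. Otherwise their null spaces have a common vector $(c_k)\ne0$, and $\sum_kc_kB_k(\cdot,\cdot,u)=0$ almost everywhere for all $m$. The functions $B_k$ are continuous on the relatively open set $\{\max_ix_i<t+u\}$, so the identity holds everywhere on it. At $\tau=1$ it reads
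$$\sum_kc_kJ_k(x\cup\{T-u\})=0$$
for all $x$ in $[0,T)$, and hence for all $x$ in $[0,T]$. This contradicts Lemma A.3(ii) for $I=\{k:c_k\ne0\}$.

By compactness of $[0,T]$, one value of $M$ works for all $u$. Fix it and write $\Gamma=\Gamma^M$. Then $\Gamma^{-1}$ is continuous and bounded.

**Step 3: an equation of the second kind.** In $Lv(X)$, separate the terms of (2) that come from the pair $(t,t+u)$. For almost every $(x,\tau,u)$,
$$Lv(X)=\sum_kB_k\,p_k\dot h_k(u)+\rho_v(x,\tau,u).\tag{12}$$
Here $\rho_v$ is a finite sum of terms, each equal to a coefficient times one of
$$\dot p_k,\quad\dot\mu_k,\quad\dot h_k(|x_i-x_{i'}|)\ (i\ne i'),\quad\dot h_k(|x_i-t|),\quad\dot h_k(|x_i-t-u|),$$
$$\dot H_k(T-x_i),\quad\dot H_k(T-t),\quad\dot H_k(T-t-u).$$
The coefficients are bounded and do not depend on $v$. At any given $u$, they are continuous in $u$ for almost every $(x,\tau)$. At $u=0$ we let the point $t$ precede the point $t+u$.

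For $u<T$, let $\mathsf Rv(u)\in\mathbb R^K$ have coordinates $\sum_{m\le M}\iint B_l\rho_v\,dx\,d\tau$. Since $d\tau=dt/(T-u)$, (3) gives
$$|\mathsf Rv(u)|\le\frac{C\|v\|_V}{T-u}.\tag{13}$$
If the $\dot h_k$ are continuous on $[0,T]$, then $\mathsf Rv$ is continuous on $[0,T)$ by dominated convergence. By density and (13), this holds for every $v\in V$.

Multiply (12) by $B_l$, integrate over $(x,\tau)$, sum over $m\le M$, and apply $\Gamma^{-1}$. Put $(\mathsf Zv)_k=-(\Gamma^{-1}\mathsf Rv)_k/p_k$. Since $(T-u)\,d\tau\,du=dt\,du$, we get
$$\sum_k\|\dot h_k-(\mathsf Zv)_k\|_*\le C\sum_{m\le M+2}\|Lv\|_{L^1(\mathcal X_m)}.\tag{14}$$

**Step 4: compactness.** By (13), the functions $(T-u)\mathsf Zv^j(u)$ are uniformly bounded, so a subsequence converges weakly in $L^1$. By (11) and (14), along a further subsequence $v^j$ converges weakly in $V$ to some $v$.

For each $u<T$, the map $v\mapsto\mathsf Zv(u)$ is bounded and linear. Hence $\mathsf Zv^j\to\mathsf Zv$ pointwise. By (13) and dominated convergence, the convergence holds for $\|\cdot\|_*$. Then (14) shows that $v^j\to v$ in norm.

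Consequently $\|v\|_V=1$ and $Lv=0$ almost everywhere. By (14) again, $\dot h_k=(\mathsf Zv)_k$, which is continuous on $[0,T)$. It follows from (2) that $Lv(x)=0$ for every configuration in $(0,T]$, with or without repeated points.

**Step 5: injectivity.** Let $I$ be the nonempty set of classes $l$ with $(\dot p_l,\dot\mu_l,\dot h_l)\ne0$, and write $S_l=S_{\theta_l}[\dot\mu_l,\dot h_l]$. Take $k$ and $x_0$ from Lemma A.3(ii). Let $x$ be $x_0$, or $x_0$ with one point of $(0,T]$ added. With $\dot\Lambda_l(x)=\dot\mu_l+\sum_i\dot h_l(T-t_i)$,
$$S_l(x^{(r)})=S_l(x)+\sum_{j<r}\frac{\dot\Lambda_l(x)+j\dot h_l(0)}{\Lambda_{\theta_l}(x)+jh_l(0)}=O(r^2).\tag{15}$$
Dividing $Lv(x^{(r)})=0$ by $J_k(x^{(r)})$ gives $\dot p_k+p_kS_k(x^{(r)})\to0$. So the series in (15) converges for $l=k$.

Its terms tend to zero, which forces $\dot h_k(0)=0$. Since $\sum_j(\Lambda_{\theta_k}(x)+jh_k(0))^{-1}=\infty$, we also have $\dot\Lambda_k(x)=0$. Comparing $x_0$ with $x_0\cup\{T-u\}$ gives $\dot h_k(u)=0$ for all $u<T$. Then $\dot\mu_k=0$, and finally $\dot p_k=0$. This contradicts $k\in I$. □

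*Proof of Corollary 3.4.* By Lemma A.1, $\mathcal E(g_{\xi^\sigma})\le C\|\xi^\sigma-\xi^*\|_V$. Minimize over $\sigma$ and apply Theorem 3.3. □

*Proof of Proposition 3.5.* We reduce the problem to finitely many variables, and then use Hilbert's basis theorem and real algebraic geometry, as in Belkin & Sinha (2010).

List the atoms of the two models as $\theta_1,\dots,\theta_{2K}$, with signed weights $(c_k)=(p,-p')$. Let $R=K(2K-1)$. Choose $0\le t_1\le\dots\le t_R\le t_{R+1}=T$ so that each $\|h_k-h_l\|_\infty$ is attained at some $T-t_j$ with $j\le R$. To an atom $(\mu,h)$, attach the vector $z$ with coordinates
$$\mu,\qquad\eta_{ij}=h(t_i-t_j)\ \ (j\le i\le R+1),\qquad\zeta_0=e^{-\mu T},\qquad\zeta_i=e^{-H(T-t_i)}\ \ (i\le R).$$
Its density at the configuration with $m_i$ points at each $t_i$ is the polynomial
$$P_{\mathbf m}(z)=\zeta_0\prod_{i=1}^R\zeta_i^{m_i}\prod_{i=1}^{R+1}w_{m_i}\Big(\mu+\sum_{j<i}m_j\eta_{ij},\ \eta_{ii}\Big).$$
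Put $\delta(z,z')=|\mu-\mu'|+\max_{j\le R}|\eta_{R+1,j}-\eta'_{R+1,j}|$. Then $\delta(z_k,z_l)=d_\infty(\theta_k,\theta_l)$, and
$$|z_k-z_l|_\infty\le(1+T)\,\delta(z_k,z_l)\quad\text{for all }k,l.\tag{16}$$

Let $\mathcal Z$ be the set of all $(p,p',z_1,\dots,z_{2K})$ satisfying (16), with $p,p'$ probability vectors, $\mu\in[\mu_0,\mu_1]$, $\eta_{ij}\in[0,A]$ and $\zeta_i\in[e^{-(\mu_1+A)T},1]$. This is a fixed compact semialgebraic set. Let $\mathcal W$ be the optimal transport cost, for $\delta$, between $\sum_kp_k\delta_{z_k}$ and $\sum_kp_k'\delta_{z_{K+k}}$. It is a continuous semialgebraic function on $\mathcal Z$. At the point built above it equals $W(Q_\xi,Q_{\xi'})$.

Suppose that all the polynomials $F_{\mathbf m}=\sum_kc_kP_{\mathbf m}(z_k)$ vanish at a point of $\mathcal Z$. We show that $\mathcal W=0$ there. Merge equal vectors $z_k$ and discard those with total weight zero. Suppose that some remain. By (16), their affine forms $\mu+\sum_{j\le R}m_j\eta_{R+1,j}$ are distinct. Fix $m_1,\dots,m_R$ at which these forms take distinct values, and let $m_{R+1}\to\infty$. By Lemma A.3(i), one term of $F_{\mathbf m}$ dominates all the others, which is impossible. Hence $\mathcal W=0$.

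By Hilbert's basis theorem, there is $M$ such that the $F_{\mathbf m}$ with $\sum_im_i\le M$ have the same common zeros as the whole family. We apply Łojasiewicz's inequality (Bochnak et al., 1998, Corollary 2.6.7): if $F,G$ are continuous semialgebraic functions on a compact semialgebraic set, and $F=0$ implies $G=0$, then $|G|^q\le C|F|$ for some integer $q\ge1$. This yields
$$W(Q_\xi,Q_{\xi'})^q\le C\max_{m\le M}\sup_{\mathcal X_m}|f_\xi-f_{\xi'}|.$$
On these simplices, $f_\xi-f_{\xi'}$ has bounded Hölder norm of order $s'=\min(s,1)$. If its modulus equals $b$ at a point of $\mathcal X_m$, it is at least $b/2$ on a set of measure at least $cb^{m/s'}$. The right side is therefore at most $C\|f_\xi-f_{\xi'}\|_1^{s'/(s'+M)}$. □

*Proof of Theorem 4.1.* Cover $\Xi$ by products of cubes of side $c\varepsilon$ for the weights, intervals of length $\varepsilon/2$ for the baselines, and balls of radius $\varepsilon/4$ for the kernels. Choose one point of $\Xi$ in each cell that meets it. Since $\sum_kp_k\log(p_k/p_k')\le\sum_k(p_k-p_k')^2/p_0$, this is an $\varepsilon$-net. Hence
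$$\log|\mathcal S|\le K\log\mathcal C_{\varepsilon/4}+C\log(2/\varepsilon).\tag{17}$$
The divergence between two unlabelled laws is at most that between the labelled laws. By Lemma A.1, some $\xi\in\mathcal S$ thus has $\mathrm{KL}(f_{\xi^*},f_\xi)\le C\varepsilon^2$. Lemma A.2 gives
$$\mathbb E\|f_{\widehat\xi}-f_{\xi^*}\|_1\le Cr_n,\tag{18}$$
and Theorem 3.3 gives the first bound.

Condition on the unlabelled sample, and relabel $\widehat\xi$ so that the identity attains $D(\widehat\xi,\xi^*)$. Put $b=\sum_k\|\widehat p_kJ_{\widehat\theta_k}-p_k^*J_{\theta_k^*}\|_1$. Its unconditional mean is at most $Cr_n$, by Lemma A.1. The true posterior probabilities $\pi_k^*$ satisfy
$$\sum_k\int|\widehat\pi_k-\pi_k^*|f_{\xi^*}\le\|f_{\widehat\xi}-f_{\xi^*}\|_1+b\le2b.$$
For $\sigma\ne\mathrm{id}$,
$$\mathbb E\big[(\pi^*_Y-\pi^*_{\sigma(Y)})(\mathcal T)\big]=\frac12\sum_k\int(\pi_k^*-\pi^*_{\sigma(k)})^2f_{\xi^*}\ge\frac12\min_{k\ne l}\|p_k^*J_{\theta_k^*}-p_l^*J_{\theta_l^*}\|_1^2.$$
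The last quantity is continuous on $\Xi$, and positive by Theorem 2.1. It is therefore at least some $\gamma>0$ depending only on $\Xi$.

If $b\le\gamma/8$, the variable $(\widehat\pi_Y-\widehat\pi_{\sigma(Y)})(\mathcal T)\in[-1,1]$ has mean at least $\gamma-4b\ge\gamma/2$. By Hoeffding's inequality, $\widehat\sigma\ne\mathrm{id}$ then has probability at most $K!\,e^{-\ell\gamma^2/8}$. If $\widehat\sigma=\mathrm{id}$, Lemma A.1 gives $\mathcal E(\widehat g)\le b$. Thus, by Markov's inequality,
$$\mathbb E\,\mathcal E(\widehat g)\le\mathbb Eb+\mathbb P(b>\gamma/8)+K!\,e^{-\ell\gamma^2/8}\le C(r_n+e^{-c\ell}).$$
For Hölder balls, $\log\mathcal C_\varepsilon\le C\varepsilon^{-1/s}$ (Kolmogorov & Tikhomirov, 1959), which gives the last statement. □

*Proof of Theorem 4.2.* Let $\varphi\ge0$ be smooth, supported in $[T/2,T]$, with maximum $1$. Take $p_k=1/K$, $\mu_k=\mu_0$ and $h_k=A/4+k\Delta_0\varphi$. Choose $\Delta_0$ so that all these kernels have Hölder norm at most $A/2$. This model $\xi$ belongs to $\Xi$.

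**The polynomial term.** Let $\phi$ be smooth and supported in $(0,1)$, with $\int\phi=0$ and $\phi=1$ on an interval $I$. For an integer $M\ge1$, put $\delta=T/(4M)$. For $\omega\in\{\pm1\}^M$, replace $h_1$ by
$$h_1(u)+c_1\delta^s\sum_{j=0}^{M-1}\omega_j\phi(u/\delta-j).$$
For a small fixed $c_1$, all these models belong to $\Xi$. The sets
$$O_j=\{(t_1,t_2):\ T/2\le t_1\le3T/4,\ t_2-t_1\in\delta(j+I)\}\subset\mathcal X_2$$
are disjoint, and each has measure $c\delta$. On $O_j$, formula (1) involves the kernels only on $[0,T/2]$. Hence $J_2=\dots=J_K\ge c$ there. Since $\int\phi=0$,
$$\frac{J_1}{J_2}=\Big(1+\frac{\omega_jc_1\delta^s}{\mu_0+A/4}\Big)e^{O(\delta^{s+1})}\quad\text{on }O_j.$$
For $M$ larger than a constant, we get $\omega_j(J_1-J_2)\ge c\delta^s$ on $O_j$.

Set $\check\omega_j=1$ if $\check g=1$ on at least half of $O_j$, and $\check\omega_j=-1$ otherwise. By (4),
$$\mathcal E(\check g)\ge c\,\delta^{s+1}\,\#\{j:\check\omega_j\ne\omega_j\}.$$
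By Lemma A.1, two values of $\omega$ differing in one coordinate give data laws with divergence at most $C(n+\ell)\delta^{2s+1}$, even if all labels are revealed. Take $M$ of order $(n+\ell)^{1/(2s+1)}$, so that this is at most $1$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), the expected number of wrong signs is at least $cM$ for some $\omega$. This gives the bound $c\delta^s$.

**The exponential term.** By Lemma A.3(ii) and continuity, the model $\xi$ has a class $k$ and a set of positive measure on which $J_k-\max_{l\ne k}J_l\ge c$. Let $\xi'$ be obtained by exchanging the name of this class with another. By (4), the excess risks of any fixed classifier under $\xi$ and $\xi'$ sum to at least $c$.

The unlabelled laws coincide, so the data laws $P,P'$ satisfy $\mathrm{KL}(P,P')\le C\ell$. The inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov, 2009, Lemma 2.6) gives the bound $ce^{-C\ell}$. Averaging the two bounds completes the proof. □

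*Proof of Theorem 4.3.* To build a net of $\Xi_0$, treat baselines and kernels as before. Approximate the weights by $p_k'\propto\lceil Mp_k\rceil$, with $M=\lceil K/\varepsilon^2\rceil$. Then $p_k\le(1+\varepsilon^2)p_k'$, so (17) and (18) still hold. By Proposition 3.5 and Jensen's inequality,
$$\mathbb E\,W(Q_{\xi^*},Q_{\widehat\xi})\le Cn^{-\kappa s/(2s+1)}.$$
Let $(\gamma_{kl})$ be an optimal coupling of $p^*$ and $\widehat p$ for the costs $d_\infty(\theta_k^*,\widehat\theta_l)$. By Lemma A.1,
$$\mathcal E(g^\gamma)\le\sum_{k,l}\gamma_{kl}\|J_{\theta_k^*}-J_{\widehat\theta_l}\|_1\le C\,W(Q_{\xi^*},Q_{\widehat\xi}).$$

Condition on $\widehat\xi$. The error set $\{(x,y):g^\gamma(x)\ne y\}$ is a fixed Boolean combination of the sets $\{y=k\}$ and of at most $K^2$ half-spaces in the variables $(J_{\widehat\theta_l}(x))_l$. The Vapnik–Chervonenkis dimension of these sets is therefore bounded in terms of $K$. The expected risk of $\widetilde g$ then exceeds the best risk among the $g^\gamma$ by at most $C\ell^{-1/2}$ (Boucheron et al., 2005, Section 3). This proves the upper bound.

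For the lower bound, take all $\theta_k$ equal and $(p_1,p_2)=(\frac12\pm\eta,\frac12\mp\eta)$, with $\eta=\ell^{-1/2}/4$. The excess risks of a fixed classifier under the two models sum to at least $2\eta$. The divergence between the data laws is at most $C\ell\eta^2\le C$, whatever $n$. Conclude as for the exponential term in Theorem 4.2. □

*Proof of Proposition 4.4.* The probabilities on $[\mu_0,\mu_1]\times\mathcal H$ form a compact set for $W$. Since $d_\infty$ is bounded, Lemma A.1 and convexity give
$$\|f_Q-f_{Q'}\|_1+\mathrm{KL}(f_Q,f_{Q'})\le C\,W(Q,Q').$$
Choose finite sets $\mathcal S_n$ of mixing laws whose covering radii for $W$ tend to zero slowly enough that $\log|\mathcal S_n|=o(n)$. Let $\widehat Q_n$ maximize the likelihood over $\mathcal S_n$. By Lemma A.2, $\mathbb E\|f_{\widehat Q_n}-f_Q\|_1\to0$ uniformly in $Q$.

The map $Q\mapsto f_Q$ is continuous on a compact set, and injective by Theorem 2.1. Its inverse is therefore uniformly continuous. Since $W$ is bounded, the result follows. □
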